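# Pass and Round Lower Bounds for Blind Separation of Locally Dominant Sources under Signed Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper establishes computational limits for convex analysis of mixtures of non-negative sources (CAMNS), which recovers $N$ locally dominant sources from $L$ samples and allows a mixing matrix of either sign. Chan, Ma, Chi and Wang gave fast geometric methods for two and three sources and asked for extensions. We determine, up to a constant factor, how often any method must read the data in the worst case. For $N\ge6$, entries of $O(\log L)$ bits, and $B$ bits of memory between $(N\log L)^C$ and $L/(N\log L)^C$, where $C$ is a constant, the optimal number of passes is $\Theta(N\log L/\log B)$. We also prove that, for $L\ge N^2$, a method making polynomially many sign tests of polynomial degree per round needs $\Omega(N)$ rounds, and that the problem is P-hard. The lower bounds hold for noiseless data with exact local dominance, even when only one sample has negative entries and only one source is to be estimated, with relative error $1/2$.

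**Index Terms**

Blind separation, Local dominance, Simplex geometry, Streaming algorithms, Parallel complexity, Lower bounds

## I. INTRODUCTION

Local dominance is one of the few assumptions under which dependent non-negative sources can be separated exactly and efficiently. It requires each source to be the only active one at some sample. Chan, Ma, Chi and Wang [1] showed that the sources are then the vertices of a simplex described by $L$ known inequalities. Their CAMNS criterion, unlike non-negative matrix factorization (NMF), places no sign restriction on the mixing matrix.

Two kinds of implementation are given in [1]. One solves up to $2(N-1)$ linear programs (LPs). The other treats $N=2$ and $N=3$ by a few scans of the samples, given an interior point when $N=3$. Its extension to more sources was left open.

Later work has mostly studied non-negative data, under the name separable NMF [2]–[4]. There, successive projection [3] finds the sources in $N$ scans with little memory. (The one-pass method of [5] addresses a different regime, with few candidate columns of great length.) For signed data, a positive combination of the observations must be found first, which is an LP [6]. One might hope that local dominance makes this LP easy, since its feasible set is promised to be a simplex.

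We show that this hope fails, even if only one sample has negative entries. For $N\ge6$, we prove the following worst-case results.

1. With memory $L^{1/r}$, up to factors polynomial in $N\log L$, about $N(r-\frac12)/4$ passes are necessary and $N(r+1)+1$ suffice, for entries of $O(\log L)$ bits. In particular, no extension of the geometric method can use memory $L^{o(1)}$ and a number of scans depending only on $N$.
2. With unlimited memory and $L\ge N^2$, a method needs $\Omega(N)$ successive rounds of sign tests, if the number of tests per round and their degrees are polynomial in $L$.
3. The problem is P-hard.

The first two results rest on no unproved complexity assumption.

The closest work concerns general LPs with $d$ variables and $L$ constraints. Assadi, Karpov and Zhang [7] adapted Clarkson's algorithm [8] to use $O(dr)$ passes and memory about $L^{1/r}$. Our upper bound combines their method with successive projection. The matching lower bound is the main contribution. The earlier lower bounds for this trade-off that we know [7], [9], [10] are in dimension two or three and do not grow with $d$. Ours gives the product $dr$, and does so under the simplex promise. Its planar ingredient, Lemma 2, is an explicit version of the alternating constructions in [7], [9], [11].

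General LP is P-hard [12], and its algebraic parallel lower bounds come from parametric families with exponentially many breakpoints [13], [14]. We use the counting argument of Mulmuley [14]. These hard LPs do not directly give CAMNS instances: cutting out a simplex around the optimum requires knowing the optimal value. Our constructions hide the optimal point while keeping its value fixed.

Other related results address different questions. Exact NMF is NP-hard without local dominance [15], and LP reduces to norm minimization over a simplex whose vertices are given [16]. Strongly polynomial LP algorithms were announced in 2026 (see [17]); they bound operation counts and are consistent with our results.

Section II states the problem. Section III converts suitable systems of inequalities into mixtures. Sections IV and V give the lower and upper bounds on passes, and Section VI treats parallel methods.

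## II. PROBLEM STATEMENT AND ASSUMPTIONS

We use the following notation.

| Symbol | Meaning |
|---|---|
| $[q]$ | The set $\{1,\dots,q\}$ |
| $\mathbf 1$, $\mathbf e_i$ | All-one vector, $i$th unit vector |
| $\succeq$ | Entrywise inequality |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_1$, $\lVert\cdot\rVert_\infty$ | Euclidean, sum and maximum norms |
| $\log$ | Logarithm to base 2 |

The data matrix is
$$\mathbf X=\mathbf A\mathbf S\in\mathbb R^{N\times L}.$$
The rows of $\mathbf S$ are the sources $\mathbf s_1,\dots,\mathbf s_N$, and the rows of $\mathbf X$ are the observations. The columns $\mathbf x[1],\dots,\mathbf x[L]$ of $\mathbf X$ are the samples. We take the assumptions of [1], with as many observations as sources:

- **(A1)** The sources are non-negative.
- **(A2)** Each source has a *dominant sample*, where it is positive and all other sources vanish.
- **(A3)** $\mathbf A\mathbf 1=\mathbf 1$.
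- **(A4)** $\mathbf A\in\mathbb R^{N\times N}$ is invertible.

The lower bounds survive an additional promise:

- **(A5)** At most one sample has a negative entry.

They also apply to a much easier task than exact separation. Call $\mathbf h\in\mathbb R^N$ a *weak separator* if
$$\|\gamma\,\mathbf X^T\mathbf h-\mathbf s_i\|\le\tfrac12\|\mathbf s_i\|\quad\text{for some }i\text{ and some }\gamma>0. \tag{1}$$
Every row of an exact unmixing matrix is a weak separator.

We consider two models in addition to ordinary bit computation.

A *streaming method* reads the samples in their given order, in one or more passes. It keeps at most $B$ bits between samples and gives its output at the end. Its computation is otherwise unrestricted.

An *$(R,P,D)$-method* works in $R$ rounds. In each round it chooses at most $P$ real polynomials of degree at most $D$ in the entries of $\mathbf X$, and learns their signs. It finally outputs a vector of polynomials of degree at most $D$, evaluated at $\mathbf X$. Every choice may depend arbitrarily on the signs already seen. Rational functions are covered by clearing denominators. For example, a minimum of $L$ ratios, as used in the ray searches of [1], can be located in one round of pairwise comparisons.

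Methods in both models may be randomized. They must succeed with probability at least $2/3$ on every admissible input.

## III. FROM SYSTEMS OF INEQUALITIES TO MIXTURES

Each lower bound hides a bit $\chi\in\{0,1\}$ in a mixture. An *encoding* of $\chi$ consists of affine functions $g_1,\dots,g_m,f$ on $\mathbb R^d$, points $\mathbf z^\star,\mathbf z^\circ$, a constant $K\ge1$, and two distinguished coordinates $a,b$, with the following properties.

- **(E1)** Exactly $d$ of the $g_\ell$, called *tight*, vanish at $\mathbf z^\star$. The others are positive there. At $\mathbf z^\star$ we have $f=0$ and $(a,b)=(\chi,1-\chi)$.
- **(E2)** If the tight functions are non-negative at $\mathbf z$, then $\|\mathbf z-\mathbf z^\star\|_\infty\le Kf(\mathbf z)$.
- **(E3)** At the *probe points* $\mathbf z^\circ,\mathbf z^\circ+\mathbf e_1,\dots,\mathbf z^\circ+\mathbf e_d$, we have $g_2,\dots,g_m\ge0$ and $f\le0$. At $\mathbf z^\circ$ we have $a=b$ and $f\le-1$.

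Choose $\varepsilon>0$ such that
$$K\varepsilon\le\tfrac1{100},\qquad K\varepsilon\|\nabla g_\ell\|_1<g_\ell(\mathbf z^\star)\quad\text{for every non-tight }g_\ell. \tag{2}$$
Let $\Delta$ be the set where the tight functions are non-negative and $f\le\varepsilon$. It is bounded by (E2). Choose
$$\Gamma\ge100\max_{\Delta}\|(g_1,\dots,g_m,\varepsilon-f)\|.$$
With $\rho=(1+a-b)/2$, define the affine map
$$\boldsymbol\phi=\Big(g_1,\dots,g_m,\ \varepsilon-f,\ \Gamma\big(\rho+\tfrac1{50}\big),\ \Gamma\big(\tfrac{51}{50}-\rho\big)\Big). \tag{3}$$
Denote its last two indices by $\ell_+$ and $\ell_-$.

**Lemma 1.** *Let the rows of $\mathbf X$ be the values of $\boldsymbol\phi$ at the probe points, so that $N=d+1$ and $L=m+3$.*

*(i) The set $\{\mathbf z:\boldsymbol\phi(\mathbf z)\succeq\mathbf 0\}$ equals $\Delta$ and is a $d$-simplex. The matrix $\mathbf X$ satisfies (A1)–(A5), and the sources are the images of the vertices of $\Delta$.*

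*(ii) For every weak separator $\mathbf h$, the number $\mathbf h^T(\mathbf x[\ell_+]-\mathbf x[\ell_-])$ is positive if $\chi=1$ and negative if $\chi=0$.*

Appendix A contains the proof. We will use three further facts about this conversion.

1. *Padding.* To increase $N$ and $L$ by one, add a coordinate $z'$ that is zero at $\mathbf z^\star$ and $\mathbf z^\circ$. Add the tight function $z'$, and replace $f$ by $f+z'$. This preserves (E1)–(E3). To increase $L$ alone, append zero samples.
2. *Word length.* Suppose that $K$, all coefficients, and the coordinates of $\mathbf z^\star,\mathbf z^\circ$ are integers of magnitude at most $U$. Then $1/\varepsilon$ and $\Gamma$ can be integers of size $(Udm)^{O(1)}$ depending only on $U,d,m$. Multiplying $\mathbf X$ by $50/\varepsilon$ gives integers of $O(\log(Udm))$ bits.
3. *Locality.* In each family below, $f$, $\mathbf z^\circ$, $\varepsilon$ and $\Gamma$ are the same for all members. Thus sample $\ell\le m$ depends only on $g_\ell$, and the remaining samples are fixed.

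## IV. A LOWER BOUND ON THE NUMBER OF PASSES

### A. Pointer Chasing

Alice holds a map $F_{\rm A}:[q]\to[q]$ and Bob holds a map $F_{\rm B}:[q]\to[q]$. Let $F_i=F_{\rm A}$ for odd $i$ and $F_i=F_{\rm B}$ for even $i$. Define
$$\pi_0=1,\qquad \pi_i=F_i(\pi_{i-1}),\qquad \chi=\pi_k\bmod2.$$
We use the following consequence of a theorem of Yehudayoff [18], which sharpens that of Nisan and Wigderson [19].

**Fact 1.** *There is an absolute constant $c>0$ with the following property. A randomized protocol that sends at most $k-1$ messages, and whose last message announces $\chi$ with error probability at most $1/3$, communicates at least $cq/k-k\log q$ bits in the worst case.*

Our aim is to encode $2r-1$ steps of this chase with four variables and $4q^r$ inequalities, each known to one player. We will then join such blocks in series.

### B. Many Steps in One Plane

**Lemma 2.** *Let $q\ge2$, $t\ge0$ and $H=(11q)^t$. There are integers $\xi_v,\eta_v,\mu_v$, indexed by $v\in[q]^t$, with $|\xi_v|,|\mu_v|\le H$ and $|\eta_v|\le H^2$, such that the affine functions*
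$$E_v(\xi,\eta)=\eta-\eta_v-\mu_v(\xi-\xi_v)$$
*satisfy*
$$(-1)^iE_v(\xi_w,\eta_w)\ge1 \tag{4}$$
*whenever $v$ and $w$ first differ at position $i$.*

The proof is in Appendix B. Note also that $E_v(\xi_v,\eta_v)=0$ and $|E_v(\xi_w,\eta_w)|\le4H^2$.

To see the purpose of (4), consider a path that starts correctly and obeys one player's map. It can first leave the true path only at a step belonging to the other player. The first player therefore knows on which side of the corresponding line the true point lies, without knowing that point.

### C. Joining the Blocks

Fix $n,r\ge1$ and $q\ge2$. Set
$$t=2r-2,\quad k=n(t+1),\quad Q=q+1,\quad H=(11q)^t,\quad\Lambda=4H^2+q^2+1.$$
The variables are $\sigma$ and $(\xi^{(u)},\eta^{(u)},a_u,b_u)$ for $u\in[n]$, so $d=4n+1$. We write $a_0=1+\sigma$ and $b_0=q^2+\sigma$.

A pointer $j$ is passed between blocks as the pair $(j^2,(Q-j)^2)$. It is tested by
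$$p_j(a,b)=(Q-j)a+jb-Qj(Q-j),\qquad j\in[q].$$
Both coefficients of $p_j$ are at least 1, and expansion gives
$$p_j\big(l^2,(Q-l)^2\big)=Q(l-j)^2. \tag{5}$$
The output targets of block $u$ are
$$\big(A_u(j),B_u(j)\big)=\begin{cases}(j^2,(Q-j)^2),&u<n,\\ (j\bmod2,\ 1-(j\bmod 2)),&u=n.\end{cases}$$

Write $F_{u,i}=F_{(u-1)(t+1)+i}$. A word $v=(v_0,\dots,v_t)\in[q]^{t+1}$ is *odd-consistent* for block $u$ if $v_i=F_{u,i}(v_{i-1})$ for all odd $i\in[t]$. It is *even-consistent* if this holds for all even $i\in[t]$. There are $q^r$ words of each kind. The symbols $\xi_v,\eta_v,\mu_v,E_v$ will refer to Lemma 2 applied to $(v_1,\dots,v_t)$. Put
$$\alpha_{u,v}=\Lambda p_{v_0}(a_{u-1},b_{u-1})+E_v(\xi^{(u)},\eta^{(u)}),$$
$$\beta_{u,v}=\Lambda p_{v_0}(a_{u-1},b_{u-1})-E_v(\xi^{(u)},\eta^{(u)}).$$

The list of functions begins with $g_1=-\sigma$. For each block $u$ and each odd-consistent $v$, with $j=F_{u,t+1}(v_t)$, include
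$$\Lambda\alpha_{u,v}+A_u(j)-a_u,\qquad\Lambda\alpha_{u,v}+B_u(j)-b_u. \tag{6}$$
For each even-consistent $v$, include
$$\Lambda\beta_{u,v}+(\xi^{(u)}-\xi_v),\qquad\Lambda\beta_{u,v}-(\xi^{(u)}-\xi_v). \tag{7}$$
Thus $m=4nq^r+1$. Since $t+1$ is odd, the functions (6) of a block depend on one player's map only. The functions (7) depend only on the other player's map.

**Lemma 3.** *These functions, with $f=1-a_n-b_n$ and distinguished coordinates $(a_n,b_n)$, form an encoding of $\pi_k\bmod2$. One may take $K=H+1$, an integer point $\mathbf z^\star$ with coordinates of magnitude at most $\Lambda$, and the point $\mathbf z^\circ$ given by $\sigma=a_u=b_u=Q^3$ and $\xi^{(u)}=\eta^{(u)}=0$.*

The proof is in Appendix C. We can now state the main result.

**Theorem 1. (Lower bound on passes)** *Let $N\ge6$, $r\ge1$ and $L\ge2^rN$ be integers, and put*
$$k=(2r-1)\Big\lfloor\frac{N-2}4\Big\rfloor,\qquad q=\big\lfloor(L/N)^{1/r}\big\rfloor.$$
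*Suppose a streaming method finds a weak separator in fewer than $k/2$ passes, for all inputs satisfying (A1)–(A5) with integer entries of at most $C_0\log L$ bits. Then*
$$B\ge\frac{cq}{k^2}-\log q.$$
*Here $c>0$ and $C_0$ are absolute constants.*

*Proof:* Apply Lemmas 3 and 1 with $n=\lfloor(N-2)/4\rfloor$, and pad to $N$ sources. The number of samples is
$$4nq^r+4+(N-4n-2)\le Nq^r\le L,$$
so we may pad to $L$ samples. Since $H\le q^{9r}\le L^9$, the entries have $O(\log L)$ bits.

Place the fixed samples and Alice's samples first, followed by Bob's. The players simulate each pass by handing the memory contents back and forth. After the last pass, Bob computes $\mathbf h$ and announces $\chi$ by Lemma 1(ii). This takes two messages per pass, hence at most $k-1$ messages and at most $kB$ bits. Fact 1 gives the result. ■

Every point of $\Delta$ reveals $\chi$ through its coordinate $a_n$. The same lower bound therefore holds for finding a feasible point of an LP with $N-1$ variables and $L$ constraints. This shows that the product of dimension and $r$ in the pass bound of [7] is necessary.

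## V. A MATCHING METHOD

Table I combines Clarkson's reweighting [8], in the streaming form of [7], with successive projection [3]. Zero samples are ignored. We say that $\mathbf h$ *misses* a sample $\mathbf x$ if $\mathbf h^T\mathbf x\le0$.

**TABLE I. A STREAMING IMPLEMENTATION OF CAMNS**

| | |
|---|---|
| **Given** | an integer $1\le r\le\log L$. Set $\omega=\lceil3L^{1/r}\rceil$. |
| **Step 1.** | In pass $j$, give each sample the weight $\omega^e$, where $e$ counts the stored vectors $\mathbf h_1,\dots,\mathbf h_{j-1}$ that miss it. By reservoir sampling, draw $O(N^2\omega\log(N\omega r))$ independent samples with probabilities proportional to weight. |
| **Step 2.** | Store a vector $\mathbf h_j$ with $\mathbf h_j^T\mathbf x\ge1$ on all drawn samples. During the next pass, also check whether it misses any sample. |
| **Step 3.** | Repeat Steps 1 and 2, for at most $Nr$ candidates, until some candidate $\mathbf h$ misses nothing. |
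| **Step 4.** | In each of $N$ further passes, select a sample maximizing $\lVert\boldsymbol\Pi\mathbf x\rVert/\mathbf h^T\mathbf x$. Here $\boldsymbol\Pi$ projects onto the orthogonal complement of the samples already selected. |
| **Step 5.** | Output the inverse of the matrix of selected samples. |

**Proposition 1.** *Under (A1)–(A4), with integer entries of $\nu$ bits, Table I uses at most $N(r+1)+1$ passes and $L^{1/r}(N\nu\log L)^{O(1)}$ bits. With probability at least $2/3$, its output recovers all sources exactly, up to order and positive scaling.*

For completeness, a proof is included in Appendix D.

**Corollary 1. (Optimal number of passes)** *There is an absolute constant $C$ with the following property. Let $N\ge6$ and*
$$(N\log L)^C\le B\le L/(N\log L)^C.$$
*Under (A1)–(A4), with integer entries of $C_0\log L$ bits, the optimal worst-case number of passes is*
$$\Theta\!\left(\frac{N\log L}{\log B}\right).$$
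*This holds both for exact separation and for finding a weak separator, with or without (A5).*

*Proof:* For the upper bound, take $r=\lceil2\log L/\log B\rceil$ in Proposition 1. Both factors in its memory bound are at most $\sqrt B$ when $C$ is large.

For the lower bound, put $\Psi=N\log L$ and
$$r=\left\lfloor\frac{\log(L/N)}{\log(B\Psi^{C-1})}\right\rfloor.$$
The assumptions give $r\ge1$, $L/N\ge\sqrt L$ and $B\Psi^{C-1}\le B^2$. Hence $r\ge\log L/(8\log B)$. In Theorem 1 we have $q\ge B\Psi^{C-1}/2$ and $Nr/9\le k\le\Psi$. For large $C$, this gives $cq/k^2-\log q>B$. At least $k/2\ge Nr/18$ passes are therefore needed. ■

If all samples are non-negative, then $\mathbf h=\mathbf 1$ misses nothing and the $N$ passes of Step 4 suffice. For fixed $N\ge6$ and polylogarithmic memory in the range above, one signed sample thus raises the number of passes from a constant to $\Theta(\log L/\log\log L)$.

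## VI. LOWER BOUNDS FOR PARALLEL METHODS

Theorem 1 relies on limited memory. We now allow access to all the data at once.

### A. Algebraic Methods

We construct a quadratic curve of data matrices along which the hidden bit changes exponentially often. Fix $n\ge1$ and $q\ge2$, and consider the $q^n$ pairs of parameters
$$\tau\in\Big\{\frac{i+1/4}{q^n},\ \frac{i+3/4}{q^n}\Big\},\qquad0\le i<q^n. \tag{8}$$
Let $\tau_u$ be the distance from $q^u\tau$ to the nearest even integer. Then $\tau_n\in\{1/4,3/4\}$, and the bit $\chi=2\tau_n-1/2$ takes different values on the two members of each pair.

Use the variables $\sigma$ and $(a_u,b_u)$ for $u\in[n+1]$. Write $a_0=\tau^2+\sigma$, $b_0=(1-\tau)^2+\sigma$, and
$$\psi_\theta(a,b)=(1-\theta)a+\theta b-\theta(1-\theta).$$
Take $g_1=-\sigma$. For $u\in[n]$ and $0\le j\le q$, include
$$q^2\psi_{j/q}(a_{u-1},b_{u-1})-\begin{cases}a_u,&j\text{ even},\\ b_u,&j\text{ odd}.\end{cases} \tag{9}$$
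For $j\in\{0,1\}$ and $\theta=(2j+1)/4$, also include
$$8\psi_\theta(a_n,b_n)+j-a_{n+1},\qquad8\psi_\theta(a_n,b_n)+1-j-b_{n+1}. \tag{10}$$

**Lemma 4.** *For each $\tau$ in (8), these functions form an encoding of $\chi$, with $f=1-a_{n+1}-b_{n+1}$, $K=1$, $\mathbf z^\circ=\mathbf 1$ and distinguished coordinates $(a_{n+1},b_{n+1})$.*

The proof is in Appendix E.

**Theorem 2. (Lower bound on rounds)** *Let $N\ge6$ and $L\ge2N$. An $(R,P,D)$-method, with $P,D\ge1$, that finds a weak separator for all real inputs satisfying (A1)–(A5) must have*
$$(4PD+1)^{R+1}\ge\tfrac13\lfloor L/N\rfloor^{\lfloor N/2\rfloor-2}.$$
*In particular, $R=\Omega(N)$ if $L\ge N^2$ and $P,D\le L^{O(1)}$.*

*Proof:* Take $n=\lfloor N/2\rfloor-2$ and $q=\lfloor L/N\rfloor$. Choose $\varepsilon$ and $\Gamma$ that work for all the finitely many parameters (8). After padding to $N$ sources, Lemmas 4 and 1 use $n(q-1)+N+4\le L$ samples. Pad to $L$ samples. The resulting matrix $\mathbf X(\tau)$ has entries of degree at most two in $\tau$, and it is admissible at every parameter in (8).

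Fix the random choices of the method. On an interval of $\tau$ with a fixed history, each new test either vanishes identically or has at most $2D$ roots. A round therefore splits the interval into at most $4PD+1$ intervals with fixed histories, counting single points as intervals.

The decoding in Lemma 1(ii) is one more test of degree at most $D$, because $\mathbf x[\ell_\pm]$ are fixed. The decoded answer is thus constant on each of at most $J=(4PD+1)^{R+1}$ intervals.

Fewer than $J$ of the pairs (8) are split between intervals. On every other pair, at least one answer is wrong. The fraction of correct answers is at most $\frac12+J/(2q^n)$. Averaging over the random choices shows that success probability $2/3$ requires $J\ge q^n/3$. ■

### B. Methods with Bit Operations

Theorem 2 does not cover methods that inspect the binary digits of the data. For these we obtain a conditional bound.

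**Theorem 3. (P-hardness)** *Finding a weak separator is P-hard under (A1)–(A5), even with $L\le4N$ and integer entries of $O(\log N)$ bits. Unless $\mathrm P=\mathrm{NC}$, no deterministic algorithm finds one in polylogarithmic time with polynomially many processors.*

*Proof:* We reduce from evaluating a Boolean circuit of fan-in two, which is P-complete [20]. Let the circuit have $n$ nodes, including its inputs. Use the variables $\sigma$ and $(a_u,b_u)$ for each node $u$, and take $g_1=-\sigma$. For an input node $u$ with value $j$, include
$$2\sigma+j-a_u,\qquad2\sigma+1-j-b_u.$$
Write $z_{u,0}=a_u$ and $z_{u,1}=b_u$. For a gate $u$ computing a function $G$ of nodes $v,w$, and for each $(i,j)\in\{0,1\}^2$, include
$$2(z_{v,i}+z_{w,j})+G(i,j)-a_u,\qquad2(z_{v,i}+z_{w,j})+1-G(i,j)-b_u.$$
Set $f=n-\sum_u(a_u+b_u)$, and distinguish the pair of the output node.

Define $\mathbf z^\star$ by $\sigma=0$ and $(a_u,b_u)=(\chi_u,1-\chi_u)$, where $\chi_u$ is the value of node $u$. At this point, $z_{v,i}$ is 0 if $i=\chi_v$ and 1 otherwise. So $g_1$ and exactly two functions per node are tight, and the rest are at least 1. This proves (E1).

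Suppose the tight functions are non-negative. Then $\sigma\le0$, and induction through the circuit gives $a_u\le\chi_u$ and $b_u\le1-\chi_u$. These deficits sum to $f$, and the deficit at an input node is at least $2|\sigma|$. Thus (E2) holds with $K=1$. Property (E3) holds with $\mathbf z^\circ=\mathbf 1$, since all probe coordinates lie in $[1,2]$.

Lemma 1 gives an instance with $N=2n+2$ and $L\le8n+4$. It is computable in logarithmic space without evaluating the circuit. By Lemma 1(ii), one inner product with a weak separator gives the circuit's value. ■

## VII. CONCLUSION

CAMNS identifies the sources whatever the signs of the mixing matrix, but those signs affect the cost of doing so. For at least six sources and the memory range of Corollary 1, the optimal number of passes is $\Theta(N\log L/\log B)$, and one signed sample is enough to force it. Access to all the data at once still leaves the parallel obstructions of Theorems 2 and 3.

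These are worst-case results. The hard instances have strongly correlated sources, we impose no bound on the conditioning of the mixing matrix, and Theorem 1 uses an adversarial sample order. We leave open the complexity for well-conditioned mixtures and for random order, as well as the factor of about four between the pass bounds for large $N$ and $r$.

## APPENDIX

### A. Proof of Lemma 1

The gradients of the tight functions are linearly independent. Indeed, if $\mathbf y$ is orthogonal to all of them, (E2) applies at $\mathbf z^\star\pm\mathbf y$. Adding the two inequalities gives $2\|\mathbf y\|_\infty\le2Kf(\mathbf z^\star)=0$.

The tight functions therefore form an affine coordinate system with origin $\mathbf z^\star$. Write $f=\sum_{i\text{ tight}}\lambda_ig_i$. Applying (E2) along each positive coordinate axis gives $\lambda_i>0$. Hence $\Delta$ is a simplex. Its vertices are $\mathbf z^\star$ and, for each tight $i$, the point where $g_i=\varepsilon/\lambda_i$ and the other tight functions vanish.

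On $\Delta$ we have $\|\mathbf z-\mathbf z^\star\|_\infty\le K\varepsilon$. By (2), all non-tight functions are positive there and $|\rho-\chi|\le1/100$. Thus $\{\boldsymbol\phi\succeq\mathbf 0\}=\Delta$, and the images of the vertices satisfy (A1).

Each tight function is positive at its own vertex and zero at the others. The same holds for $\varepsilon-f$ and the vertex $\mathbf z^\star$. This is (A2).

Let the rows of $\mathbf A$ be the barycentric coordinates of the probe points with respect to $\Delta$. They sum to one, and $\mathbf X=\mathbf A\mathbf S$ because $\boldsymbol\phi$ is affine. The probe points are affinely independent, so $\mathbf A$ is invertible. At each probe point $\rho\in[0,1]$, so (E3) shows that only the first sample can have negative entries. This proves (i).

For (ii), suppose $\chi=1$; the other case is symmetric. Every source satisfies
$$\|\mathbf s_i/\Gamma-\mathbf e_{\ell_+}\|\le\sqrt{0.01^2+2(0.03)^2}<0.05.$$
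By (1),
$$\|\gamma\mathbf X^T\mathbf h/\Gamma-\mathbf e_{\ell_+}\|<0.05+\tfrac12(1.05)<1/\sqrt2.$$
The half-space $\{\mathbf y:y_{\ell_+}\le y_{\ell_-}\}$ is at distance $1/\sqrt2$ from $\mathbf e_{\ell_+}$, so it does not contain $\mathbf X^T\mathbf h$. ■

### B. Proof of Lemma 2

For $t=0$, take all three numbers to be zero. Suppose primed numbers have been constructed for length $t-1$, with bound $H'=(11q)^{t-1}$. Put $G=5H'$. For $v=(j,v')$, define
$$\xi_v=Gj+\xi'_{v'},\qquad\mu_v=-2Gj-\mu'_{v'},\qquad\eta_v=-G^2j^2-2Gj\,\xi'_{v'}-\eta'_{v'}.$$
Then $|\xi_v|,|\mu_v|\le11qH'$ and $|\eta_v|\le(5q+1)^2H'^2\le(11qH')^2$, as required.

For $w=(l,w')$ and $\delta=l-j$, substitution gives
$$E_v(\xi_w,\eta_w)=-E'_{v'}(\xi'_{w'},\eta'_{w'})+G\delta(\mu'_{v'}-2\xi'_{w'})-G^2\delta^2.$$
If $\delta=0$, the sign is reversed and the first differing position moves by one, so (4) follows by induction. If $\delta\ne0$, the right side is at most
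$$(4+15|\delta|-25\delta^2)H'^2\le-6.$$
This gives (4) for $i=1$. ■

### C. Proof of Lemma 3

The *true word* of block $u$ is
$$w=(\pi_{(u-1)(t+1)},\dots,\pi_{(u-1)(t+1)+t}).$$
It is both odd-consistent and even-consistent. Define $\mathbf z^\star$ by $\sigma=0$ and, in each block,
$$(\xi^{(u)},\eta^{(u)},a_u,b_u)=\big(\xi_w,\ \eta_w,\ A_u(\pi_{u(t+1)}),\ B_u(\pi_{u(t+1)})\big).$$

*Property (E1).* Evaluate all functions at $\mathbf z^\star$. By (5), $p_{v_0}(a_{u-1},b_{u-1})=Q(w_0-v_0)^2$. There are three cases.

- If $v=w$, then $\alpha_{u,v}=\beta_{u,v}=0$, and the four functions (6), (7) vanish.
- If $v_0\ne w_0$, then $\alpha_{u,v},\beta_{u,v}\ge\Lambda Q-4H^2\ge1$.
- Suppose $v_0=w_0$ and $v\ne w$. If $v$ is odd-consistent, its first difference from $w$ is at an even position, so $\alpha_{u,v}\ge1$ by (4). If $v$ is even-consistent, that position is odd, so $\beta_{u,v}\ge1$.

For $v\ne w$, the functions (6) are therefore at least $\Lambda-q^2\ge1$, and the functions (7) are at least $\Lambda-2H\ge1$. Counting $g_1$, exactly $4n+1$ functions are tight. Also $(a_n,b_n)=(\chi,1-\chi)$ and $f=0$.

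*Property (E2).* Suppose the tight functions are non-negative at $\mathbf z$. Define the deficits $\bar a_u=a_u^\star-a_u$ and $\bar b_u=b_u^\star-b_u$. Initially $\bar a_0=\bar b_0=-\sigma\ge0$.

Assume $\bar a_{u-1},\bar b_{u-1}\ge0$. Let $p,\alpha,\beta,E$ denote the values at $\mathbf z$ associated with the true word of block $u$. Then
$$-p=(Q-w_0)\bar a_{u-1}+w_0\bar b_{u-1}\ge\bar a_{u-1}+\bar b_{u-1}\ge0.$$
The two tight functions (7) give $\Lambda\beta\ge|\xi^{(u)}-\xi_w|$, so $\beta\ge0$. Since $\alpha=2\Lambda p-\beta$, the two tight functions (6) give
$$\bar a_u,\ \bar b_u\ \ge\ -\Lambda\alpha=\Lambda(2\Lambda|p|+\beta). \tag{11}$$
By induction, all deficits are non-negative and $\bar a_u+\bar b_u$ is nondecreasing in $u$. Its last value is $f(\mathbf z)$. Thus $|\sigma|$ and all deficits are at most $f$.

Equation (11) also gives $|\xi^{(u)}-\xi_w|\le\Lambda\beta\le f$ and $|E|=|\Lambda p-\beta|\le f$. Consequently
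$$|\eta^{(u)}-\eta_w|\le|E|+|\mu_w|\,|\xi^{(u)}-\xi_w|\le(1+H)f.$$

*Property (E3).* Put $Z=Q^3$. At any probe point, $a_{u-1},b_{u-1}\ge Z$, so $p_j\ge QZ-Q^3\ge2Z$. Also $|E_v|\le1+H^2+H(H+1)<\Lambda$. Hence $\alpha_{u,v},\beta_{u,v}\ge\Lambda(2Z-1)\ge2Z$.

Since $a_u,b_u\le Z+1$ for $u\ge1$, and $|\xi^{(u)}-\xi_v|\le H+1$, all functions (6) and (7) are non-negative. Finally, $f\le1-2Z\le-1$, and $a_n=b_n$ at $\mathbf z^\circ$. ■

### D. Proof of Proposition 1

The vector $\mathbf A^{-T}\mathbf 1$ has positive inner product with every nonzero sample. The system in Step 2 is therefore feasible, and it has a solution of $(N\nu)^{O(1)}$ bits.

We use the $\epsilon$-net theorem [21]. For a family of VC dimension $N$, a set of $O(\epsilon^{-1}(N\log(1/\epsilon)+\log(1/\delta)))$ independent draws meets every member of probability greater than $\epsilon$, except with probability $\delta$. Apply this to the half-spaces $\{\mathbf x:\mathbf h^T\mathbf x\le0\}$, with $\epsilon=1/(N\omega)$ and $\delta=1/(3Nr)$.

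With probability at least $2/3$, every candidate misses at most a fraction $1/(N\omega)$ of the current weight. On this event, each update multiplies the total weight by at most $1+1/N$.

Suppose all $Nr$ candidates fail. Fix one dominant sample for each source. Every nonzero sample is a nonzero non-negative combination of these, so each candidate misses at least one of them. Some dominant sample is then missed at least $r$ times. Comparing its weight with the total gives
$$3^rL\le\omega^r\le L(1+1/N)^{Nr}<3^rL,$$
a contradiction. Steps 1–3 therefore find $\mathbf h$ within $Nr+1$ passes.

The points $\mathbf x/\mathbf h^T\mathbf x$ lie in the convex hull of the $N$ normalized dominant samples, which are linearly independent. In Step 4, the projection sends the selected vertices to zero and leaves the others linearly independent. By strict convexity of the squared norm, every maximizer is a new vertex. The selected samples are thus positive multiples of the columns of $\mathbf A$, in some order, and Step 5 separates the sources.

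The memory holds one set of draws, at most $Nr$ candidates, weights of $O(Nr\log\omega+\log L)$ bits, and rational $N\times N$ matrices of polynomial bit length. This gives the stated bound. ■

### E. Proof of Lemma 4

Define $\mathbf z^\star$ by $\sigma=0$, $(a_u,b_u)=(\tau_u^2,(1-\tau_u)^2)$ for $u\in[n]$, and $(a_{n+1},b_{n+1})=(\chi,1-\chi)$. We use the identity
$$\psi_\theta\big(y^2,(1-y)^2\big)=(y-\theta)^2.$$

For $u\in[n]$, we have $q\tau_{u-1}\equiv\pm q^u\tau\pmod2$, and this number is not an integer. It lies strictly between an even integer $e$ and an adjacent odd integer $o$, both in $\{0,\dots,q\}$. Its distances from them are $\tau_u$ and $1-\tau_u$, respectively. Every other integer is at distance greater than 1.

Hence (9) vanishes at $\mathbf z^\star$ for $j=e,o$ and is positive otherwise. In (10), both functions vanish for $j=\chi$, and both are at least $8/4-1=1$ for $j\ne\chi$. With $g_1$, there are $2n+3=d$ tight functions. This proves (E1).

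Suppose the tight functions are non-negative, and define deficits as in Appendix C. Then $\bar a_0=\bar b_0=-\sigma\ge0$, and
$$\bar a_u\ge q\big((q-e)\bar a_{u-1}+e\bar b_{u-1}\big),\qquad\bar b_u\ge q\big((q-o)\bar a_{u-1}+o\bar b_{u-1}\big).$$
Since $1\le e+o\le2q-1$, the deficits are non-negative and their sum is nondecreasing. From (10), $\bar a_{n+1},\bar b_{n+1}\ge2(\bar a_n+\bar b_n)$. Every deficit is therefore at most $\bar a_{n+1}+\bar b_{n+1}=f$, which is (E2).

At a probe point, all variables lie in $[1,2]$ and $a_0,b_0\ge1$. Each $\psi_\theta$ that occurs is then at least $3/4$, so (9) and (10) are non-negative. Also $f\le-1$, and $a_{n+1}=b_{n+1}$ at $\mathbf z^\circ$. This proves (E3). ■

## REFERENCES

[1] T.-H. Chan, W.-K. Ma, C.-Y. Chi, and Y. Wang, "A convex analysis framework for blind separation of non-negative sources," *IEEE Trans. Signal Process.*, vol. 56, 2008.

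[2] S. Arora, R. Ge, R. Kannan, and A. Moitra, "Computing a nonnegative matrix factorization – provably," in *Proc. STOC*, 2012.

[3] N. Gillis and S. A. Vavasis, "Fast and robust recursive algorithms for separable nonnegative matrix factorization," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 36, 2014.

[4] V. Bittorf, B. Recht, C. Ré, and J. A. Tropp, "Factoring nonnegative matrices with linear programs," in *Proc. NIPS*, 2012.

[5] A. R. Benson, J. D. Lee, B. Rajwa, and D. F. Gleich, "Scalable methods for nonnegative matrix factorizations of near-separable tall-and-skinny matrices," in *Proc. NIPS*, 2014.

[6] N. Gillis and A. Kumar, "Exact and heuristic algorithms for semi-nonnegative matrix factorization," *SIAM J. Matrix Anal. Appl.*, vol. 36, 2015.

[7] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," in *Proc. PODS*, 2019.

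[8] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

[9] T. M. Chan and E. Y. Chen, "Multi-pass geometric algorithms," *Discrete Comput. Geom.*, vol. 37, 2007.

[10] S. Guha and A. McGregor, "Tight lower bounds for multi-pass stream computation via pass elimination," in *Proc. ICALP*, 2008.

[11] D. Kane, R. Livni, S. Moran, and A. Yehudayoff, "On communication complexity of classification problems," in *Proc. COLT*, 2019.

[12] D. Dobkin, R. J. Lipton, and S. Reiss, "Linear programming is log-space hard for P," *Inform. Process. Lett.*, vol. 8, 1979.

[13] K. G. Murty, "Computational complexity of parametric linear programming," *Math. Program.*, vol. 19, 1980.

[14] K. Mulmuley, "Lower bounds in a parallel model without bit operations," *SIAM J. Comput.*, vol. 28, 1999.

[15] S. A. Vavasis, "On the complexity of nonnegative matrix factorization," *SIAM J. Optim.*, vol. 20, 2009.

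[16] J. De Loera, J. Haddock, and L. Rademacher, "The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential," arXiv:1710.02608, 2017.

[17] "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations," arXiv:2612.15390, 2026.

[18] A. Yehudayoff, "Pointer chasing via triangular discrimination," *Combin. Probab. Comput.*, vol. 29, 2020.

[19] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, 1993.

[20] R. E. Ladner, "The circuit value problem is log space complete for P," *SIGACT News*, vol. 7, 1975.

[21] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.
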